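# A Square-Root Law for Weighted Bootstrap Tests That Are Valid for Every Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted approximate co-sufficient sampling (aCSS) method of Xie and Huang (2025) can be run as a reweighted parametric bootstrap, and its validity guarantee covers every test statistic. We ask how many simulated data sets any such test needs in order to have power. For $s$-sparse Gaussian regression with $d$ covariates, known variance, $d/s\to\infty$ and a vanishing restricted isometry constant, the answer is $\binom ds^{1/2+o(1)}$. The lower bound allows arbitrary weights and adaptively chosen parameters, provided that the statistic is a black box and each copy is a fresh draw from the null model. The upper bound holds for every design. It is attained by a p-value that is valid in finite samples and nearly as small as the p-value maximized over the null. For arbitrary models with $K$ members, about $\sqrt K$ copies match the maximized test at about twice its Type-I error. In the worst case the square root is necessary, and so is the factor two when $o(K)$ copies are used. In the dense Gaussian linear model, with power required only for pivotal statistics, the cost is $\exp\{\kappa d+O(\sqrt d)\}$ model draws with $\kappa=0.1225\ldots$, whereas unpenalized weighted aCSS with the bootstrap proposal needs at least $d^{d/2}e^{-O(d)}$.

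**Keywords:** Approximate co-sufficient sampling; Parametric bootstrap; Importance sampling; Sparse regression; Lower bound.

## 1 Introduction

Consider testing the composite hypothesis
$$H_0: X\sim P_\theta\ \text{ for some }\theta\in\Theta$$
with a statistic $T$ whose large values count against $H_0$. Write
$$p_\theta(x)=P_\theta\{T\ge T(x)\},\qquad p_{\max}(x)=\sup_{\theta\in\Theta}p_\theta(x).$$
If $\theta$ were known, a few simulated data sets would estimate $p_\theta(X)$, however complicated $T$ is. When $\theta$ is unknown, $p_{\max}(X)$ is a valid p-value (Dufour, 2006), and at a small price the supremum can be restricted to a confidence set (Berger and Boos, 1994). A direct computation, however, simulates from every candidate parameter. In sparse regression there are $\binom ds$ candidate supports.

The aCSS method of Barber and Janson (2022) avoids this search by conditioning on a perturbed estimator. Zhu and Barber (2023) and Xie and Huang (2025) extended it to regularized estimators, and Bhaduri et al. (2025) to posterior draws. Because the conditional law can be hard to sample, Xie and Huang also introduced a weighted version, in which the copies may simply be drawn from the fitted model. Their Type-I error bound holds for every statistic and any number of copies. They observe that a poor proposal makes the test powerless, and they leave the choice of proposal open.

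*Our contributions.* We determine how far this approach can be improved.

1. In sparse Gaussian regression with known variance and $d/s\to\infty$, we construct a weighted bootstrap that uses $\binom ds^{1/2+o(1)}$ copies. It is valid in finite samples for every statistic and nearly matches $p_{\max}$, with no condition on the design or the signal strength (Theorem 3.1).
2. If the restricted isometry constant also vanishes, the exponent $1/2$ is optimal among all black-box tests whose copies are fresh draws from the null model. This holds even when power is required only for nearly pivotal statistics (Theorem 3.2).
3. The square-root law extends to all finite models at the price of doubling the Type-I error. Both features are worst-case optimal, even among arbitrary samplers (Theorem 4.1).
4. In the dense Gaussian linear model, we find the exact exponent for model-draw tests that are powerful for pivots. For tests that use $T$ only through comparisons with $T(X)$, we also find the limiting power in the critical window (Theorem 5.1). Unpenalized weighted aCSS with the bootstrap proposal misses this exponent by a factor of order at least $\log d$ (Proposition 5.2).

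Throughout, cost means the number of simulated data sets, each with one evaluation of $T$. Arithmetic on the weights is not counted.

Our work is closest to Section 3.1 of Xie and Huang (2025) and to Harrison (2012), whose weighted p-value they use. Harrison also reuses one mixture proposal for many parameter values; see Hesterberg (1995) on such mixtures. Chatterjee and Diaconis (2018) find the sample size of importance sampling for a given target and proposal. Here the target is unknown, and the test need not use importance sampling. Zhao (2026) gives instance-dependent lower bounds on the simulation needed for honest critical values, whereas our bounds are worst-case over statistics. Barber and Ramdas (2026) obtain a factor-two guarantee by a different mechanism, using copies that are pairwise conditionally i.i.d. with the data. Altering a black box where it is unlikely to be queried is a known device; see Luo and Barber (2024). To our knowledge, the exponents found here are new.

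We write $\gamma_x=N(x,I_d)$, $\gamma=\gamma_0$, and $\Phi$ for the standard normal distribution function. For a copy $\widetilde X^{(m)}$, let $I_m=1\{T(\widetilde X^{(m)})\ge T(X)\}$. The letter $C$ denotes a universal constant. All proofs are in the Appendix.

## 2 Simulation tests

### 2.1 Review: weighted aCSS

Weighted aCSS computes a perturbed estimator $\hat\theta$, draws $M$ copies from a proposal $Q$, and returns
$$\mathrm{pval}_w=\frac{w(X)+\sum_m w(\widetilde X^{(m)})I_m}{w(X)+\sum_m w(\widetilde X^{(m)})}.$$
Here $w$ is the density of the estimated conditional law with respect to $Q$. We call i.i.d. sampling from $Q=P_{\hat\theta}$ the *bootstrap proposal*. The following class leaves the estimator, the weights and the decision rule arbitrary.

**Definition 2.1 (Simulation test).** A simulation test with budget $M\ge1$ knows the model and receives $X$ and $T(X)$. For $m=1,\dots,M$, it chooses $\theta_m\in\Theta$ using everything seen so far and private randomness. It then receives a fresh copy $\widetilde X^{(m)}\sim P_{\theta_m}$ and the value $T(\widetilde X^{(m)})$. It has no other access to $T$, and it outputs $\phi\in\{0,1\}$. It is a *comparison test* if it sees only the indicators $I_m$ in place of the values of $T$.

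The class contains iterated bootstrap tests and maximized Monte Carlo tests with independent draws. It also contains weighted aCSS, with any estimator and penalty, whenever the copies are drawn i.i.d. from a member of the model or a mixture of members. It does not contain MCMC samplers, Gaussian aCSS, or schemes that reuse random seeds.

### 2.2 Validity and power

As in the aCSS literature, validity must hold for every statistic, so we set
$$\mathrm{size}(\phi)=\sup_{T}\sup_{\theta\in\Theta}\mathbb P_\theta(\phi=1).$$
In the Gaussian lower bounds, we require power only for statistics whose null distribution is essentially known.

**Definition 2.2 (Power for pivots).** A statistic with values in $[0,1]$ is a *$\tau$-pivot* if its density lies in $[1-\tau,1+\tau]$ under every $P_\theta$. For $\eta\in(0,1)$ and $\tau\in[0,1)$, let
$$\mathrm{pow}_{\eta,\tau}(\phi)=\inf_{\tau\text{-pivots }T}\ \inf_{\theta\in\Theta}\ \mathbb P_\theta\{\phi=1\mid T(X)>1-\eta\}.$$

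The alternative here is $P_\theta(\cdot\mid T>1-\eta)$. An analyst who knew that $T$ is a $\tau$-pivot would detect it with power one at level $(1+\tau)\eta$. A test with $\mathrm{pow}_{\eta,\tau}(\phi)\le\mathrm{size}(\phi)$ is, in the worst case, no better than rejecting at random.

## 3 The square-root law in sparse regression

### 3.1 Weighted sampling from a two-part mixture

Let the null model be
$$X\sim N(\mu,I_n),\qquad \mu\in\mathcal V=V_1\cup\dots\cup V_K, \tag{1}$$
where each $V_j$ is a linear subspace of dimension at most $k$, with $k\ge1$. Sparse regression, with $\mu=Z\theta$ and $\|\theta\|_0\le s$, has $K=\binom ds$ and $k=s$. Group-sparse regression also has this form.

Let $f_\mu$ be the density of $N(\mu,I_n)$ and $\Pi_j$ the projection onto $V_j$. Define
$$r_j(x)=\|x-\Pi_jx\|^2,\qquad w_j(x)=\frac{e^{-r_j(x)/2}}{\sum_ie^{-r_i(x)/2}}.$$
Given $\varepsilon\in(0,1)$, set $c=\varepsilon/7$, $\ell=\log(3/c^2)$, $H=k+\log K+\ell$, $\lambda=H/k$, and
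$$B=\sqrt K\,\lambda^{k/2}\exp\big(8k+\sqrt{20H\ell}\big).$$
We use the confidence set
$$\mathcal K(x)=\{\mu\in\mathcal V:\|x-\mu\|^2\le\min_jr_j(x)+4H\}.$$
Let $\mathcal G$ be the union over $j$ of a fixed cubic lattice in $V_j$ with spacing $c/\sqrt k$.

> **Algorithm 1: Square-root bootstrap**
>
> (i) Independently for each $m\le M$, draw an index $j$ with probability $\{1/K+w_j(X)\}/2$. Then draw $\mu_m\sim N(\Pi_jX,(\lambda-1)\Pi_j)$ and $\widetilde X^{(m)}\sim N(\mu_m,I_n)$. Let $q(\cdot\mid X)$ be the resulting density of a copy.
>
> (ii) For each $\mu\in\mathcal G\cap\mathcal K(X)$, compute
> $$\hat p(\mu)=\frac1M\sum_{m=1}^M\min\Big\{\frac{f_\mu(\widetilde X^{(m)})}{q(\widetilde X^{(m)}\mid X)},B\Big\}I_m.$$
>
> (iii) Return $\mathrm{pval}=\min\{1,\ 6c+\max_\mu\hat p(\mu)\}$.

**Theorem 3.1.** *In model (1), suppose that*
$$\log M\ge\tfrac12\log K+C\big\{k\log(eH/k)+\sqrt{H\ell}\big\}.$$
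*Then Algorithm 1 has the following properties for every statistic $T$.*

*(i) $\mathbb P_\mu(\mathrm{pval}\le\alpha)\le\alpha$ for all $\mu\in\mathcal V$ and $\alpha\in[0,1]$.*

*(ii) For every $x$, given $X=x$, with probability at least $1-\varepsilon$,*
$$\mathrm{pval}\le\sup_{\mu\in\mathcal K(x)}p_\mu(x)+\varepsilon\le p_{\max}(x)+\varepsilon.$$

Part (ii) holds at every data set, so it gives a power guarantee under every alternative. The budget is $K^{1/2+o(1)}$ whenever $k+\log(1/\varepsilon)=o(\log K)$.

The square root arises as follows. Suppose that $\mu\in V_1$, and let $Y$ be a second data set from $P_\mu$. The likelihood-weighted half of the proposal covers $Y$ at cost about $1/w_1(X)$. The uniform half covers it at cost about $Kw_1(Y)$, because a small $w_1(Y)$ means that wrong submodels explain $Y$ well. Since $\log w_1$ is concentrated, the two costs multiply to about $K$.

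### 3.2 A matching lower bound

Say that $Z\in\mathbb R^{n\times d}$ has *isometry constant* $\delta$ if
$$(1-\delta)\|\theta\|^2\le\|Z\theta\|^2\le(1+\delta)\|\theta\|^2\quad\text{whenever }\|\theta\|_0\le2s.$$
Rescaling $Z$ does not change the null model.

**Theorem 3.2.** *Consider the model $X\sim N(Z\theta,I_n)$ with $\|\theta\|_0\le s$, where $1\le s<d$ and $Z$ has isometry constant $\delta$. Let $L=\log(d/s)$. For all $\eta,\tau\in(0,1)$, every simulation test with budget $M$ satisfies*
$$\mathrm{pow}_{\eta,\tau}(\phi)\le\mathrm{size}(\phi)+4L^{-1/3}+M\exp\Big\{-\Big(\tfrac12-47\delta-67L^{-1/3}\Big)sL\Big\}.$$

The proof takes the nonzero coefficients equal to $\sqrt L$. About $se^{L/2}$ null coordinates then look as large as the true ones. To imitate the truth, a copy must either guess each true coordinate or produce it by noise, and both have probability about $e^{-L/2}$.

If $L\to\infty$, then $\log\binom ds=\{1+o(1)\}sL$, and the two theorems give the following threshold.

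**Corollary 3.3.** *In the setting of Theorem 3.2, let $d/s\to\infty$ and $\delta\to0$. Fix $b>0$ and $\alpha,\eta,\tau\in(0,1)$ with $(1+\tau)\eta<\alpha$.*

*(i) If $M\le\binom ds^{1/2-b}$, every simulation test of size at most $\alpha$ has $\mathrm{pow}_{\eta,\tau}\le\alpha+o(1)$.*

*(ii) If $M\ge\binom ds^{1/2+b}$, Algorithm 1 with $\varepsilon=1/L$ eventually gives a test of size at most $\alpha$, and its power $\mathrm{pow}_{\eta,\tau}$ tends to one.*

For a design with i.i.d. $N(0,1/n)$ entries, $\delta\to0$ in probability when $s\log(d/s)=o(n)$ (Foucart and Rauhut, 2013, Chapter 9). The threshold therefore applies in the regime $s\log d\ll n\ll d$ studied in Section 6 of Xie and Huang (2025), with identity covariance.

## 4 Arbitrary finite models

Fix $\eta\in(0,1/2]$ and $\varepsilon\in(0,1)$. Say that a test *matches the maximized test* if, for every $T$ and $x$ with $p_{\max}(x)\le\eta$, it rejects at $X=x$ with probability at least $1-\varepsilon$.

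**Theorem 4.1.**

*(i) Every model with $K$ members has a matching simulation test with size at most $2\eta+5\varepsilon$ and budget at most $C\sqrt K\,\varepsilon^{-2}\log(2K/\varepsilon)$.*

*(ii) If $K\ge4/\eta^2$, there is a model with at most $K$ members in which every matching test with budget $M$ has size at least $1-\varepsilon-2M/\sqrt K$.*

*(iii) There is a model with $K$ members in which every matching test with budget $M$ has size at least $2\eta(1-\varepsilon)-\eta M/K$.*

*Parts (ii) and (iii) hold even if the test may evaluate $T$ at any $M$ adaptively chosen points.*

Up to $O(\varepsilon)$, the worst-case Type-I error of the best matching test is thus $1$ when $M\ll\sqrt K$, and $2\eta$ when $\sqrt K\log K\ll M\ll K$. It falls to $\eta$ when $M\gg K\log K$, by simulating every member. These lower bounds cover every sampler that treats $T$ as a black box, including those in the generalized aCSS framework.

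## 5 The dense linear model

Theorem 3.1 also pays a factor exponential in the dimension of each subspace. To isolate that cost, take a single proper subspace. After a rotation, the model is
$$X=(S,X'),\qquad S\sim N(\theta,I_d),\quad X'\sim N(0,I_{n-d}),\quad\theta\in\mathbb R^d,\quad n>d, \tag{2}$$
with $S$ and $X'$ independent. Exact conditional sampling is available here, so the results below measure the price of using only model draws. Define
$$\rho=\frac{\sqrt5-1}2,\qquad\kappa=\frac12\Big(\log\frac1\rho-\rho^3\Big)=0.1225\ldots$$
Let $\mathcal C$ be the class of sets $\{g_1>0,g_2>0,g_3>0\}\subseteq\mathbb R^d$, where the $g_i$ are polynomials of degree at most two. Given $\varepsilon\in(0,1)$, now set $c=\varepsilon/8$ and
$$N=\big\lceil c^{-2}\{(d+2)^2\log(M+1)+\log(2/c)\}\big\rceil.$$

> **Algorithm 2: Scan bootstrap**
>
> (i) Draw $M\ge N$ i.i.d. copies from $P_S$, with first components $S_1,\dots,S_M$.
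>
> (ii) Let $\mathrm{scan}$ be the largest average of $\{I_m:S_m\in E\}$ over sets $E\in\mathcal C$ containing at least $N$ of the $S_m$.
>
> (iii) Return $\mathrm{pval}=\min\{1,\varepsilon+\mathrm{scan}\}$.

**Theorem 5.1.** *Consider model (2), and fix $0<\eta<\alpha<1$.*

*(i) For $0<a\le d$, every simulation test with budget $M$ satisfies*
$$\mathrm{pow}_{\eta,0}(\phi)\le\mathrm{size}(\phi)+\mathbb P(|\chi_d^2-d|>a)+Me^{-\kappa d+a/2}.$$

*(ii) If $\log M\ge\kappa d+\sqrt{d\log(16/\varepsilon)}+C\log(2d/\varepsilon)$, Algorithm 2 is valid at every level for every statistic. For a $0$-pivot $T$ and any $x$, given $X=x$, it returns $\mathrm{pval}\le1-T(x)+2\varepsilon$ with probability at least $1-\varepsilon$.*

*(iii) Let $d\to\infty$ and $(\log M-\kappa d)/\sqrt d\to t\in\mathbb R$. The supremum of $\mathrm{pow}_{\eta,0}$ over comparison tests with budget $M$ and size at most $\alpha$ converges to*
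$$\min\Big\{1,\ \frac{\alpha}{\eta+(1-\eta)\,\Phi(-\sqrt2\,t/\rho^3)}\Big\}.$$

The golden ratio has a simple source. Weighting the bootstrap law $N(S,I_d)$ by the $\rho$th power of the likelihood at $\theta$ gives $N(\theta+\rho(S-\theta),\rho I_d)$. This kernel preserves $N(\theta,I_d)$ because $\rho^2+\rho=1$.

Weighted aCSS needs many more copies. Without a penalty it uses $\hat\theta=S-\sigma W$ with $W\sim N(0,I_d/d)$, and the weight $w(x)\propto\exp\{-d\|s-\hat\theta\|^2/(2\sigma^2)\}$ at $x=(s,x')$.

**Proposition 5.2.** *Run this method in model (2) with the bootstrap proposal and arbitrary $\sigma=\sigma_d>0$ and $M=M_d$, where $d\to\infty$. Fix $0<\eta<\alpha<\beta\le1$. Suppose that $\{\mathrm{pval}_w\le\alpha\}$ has size at most $\alpha+o(1)$. Suppose also that, for each $d$, $\{\mathrm{pval}_w\le\eta\}$ has power at least $\beta$ for some statistic and some alternative. Then $\log M\ge\frac d2\log d-O(d)$.*

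## 6 Discussion

In the sparse and dense Gaussian models covered by our lower bounds, no choice of estimator, penalty or weights removes the exponential cost of a bootstrap that is both powerful and valid for every statistic. A good proposal does halve the exponent of exhaustive simulation over supports, while keeping finite-sample validity.

Three questions remain open. The Gaussian lower bounds do not cover samplers that leave the null family, and we do not know the cost of matching $p_{\max}$ with such samplers. In the dense model, we do not know whether the exponent $\kappa$ suffices to match $p_{\max}$ for statistics that are not pivotal. Finally, both algorithms search over large sets of weights, and that search may admit savings of its own.

# Appendix

Appendix A collects the tools. Appendix B proves the results in the order stated.

## A Technical tools

### A.1 Standard facts

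Below, $G$ is a standard normal vector. See Boucheron et al. (2013) for the concentration inequalities.

**(F1)** If $F$ is $\Lambda$-Lipschitz, then $\mathbb P\{F(G)-\mathbb EF(G)>t\}\le e^{-t^2/(2\Lambda^2)}$. The closed $r$-neighbourhood of a set $A$ has Gaussian measure at least $\Phi\{\Phi^{-1}(\gamma(A))+r\}$. Also, $\mathbb P(|\chi^2_d-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$.

**(F2)** For $K$ orthogonal projections of rank at most $2k$, the largest squared norm of a projection of $G$ exceeds $4(k+\log K+\ell)$ with probability at most $e^{-\ell}$. This follows from $\mathbb Ee^{\chi^2_{2k}/4}=2^k$ and a union bound.

**(F3)** If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle v,\omega\rangle}\le e^{\|v\|^2/(2d)}$. Hence $\mathbb P(\omega_1\ge t)\le e^{-dt^2/2}$ for $t\ge0$.

**(F4)** Consider $M$ i.i.d. variables in $[0,B]$ with mean at most one. By Bernstein's inequality, their average misses its mean by more than $c\le1$ with probability at most $2e^{-Mc^2/(3B)}$.

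**(F5)** The positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$ (Dudley, 1978). They therefore cut out at most $(M+1)^D$ subsets of $M$ points.

**(F6)** For a finite measure $\nu$ and $\alpha\ge0$, we have $\nu\{x:\nu(T\ge T(x))\le\alpha\}\le\alpha$.

### A.2 Hiding a set from the test

Consider a model $\{P_\theta\}$ of distributions $N(\mu_\theta,I_n)$. Draw $\theta$ from a prior, and then $X\sim P_\theta$.

In the *idle run at $p$*, the test is told that $T(X)=1-p$, and it is given the value $1-U_m$ for copy $m$. Here $U_0,U_1,\dots$ are fresh independent uniform variables. Let $\bar\beta$ be the rejection probability of the idle run at $p=\eta U_0$.

**Lemma A.1.** *Suppose that $\tau>0$, or that all the means lie in a proper subspace. For jointly measurable sets $A_\theta$, define*
$$h(X)=\sup_{\theta'\in\Theta}\mathbb E\big[1\{X\in A_\theta\}P_{\theta'}(A_\theta)\mid X\big].$$
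*Then every simulation test with budget $M$ satisfies*
$$\mathrm{pow}_{\eta,\tau}(\phi)\le\bar\beta\le\mathrm{size}(\phi)+\mathbb P(X\notin A_\theta)+\mathbb E\min\{1,Mh(X)\}.$$

*Proof.* If $\tau>0$, fix $\tau'\in(0,\tau]$ and let $V(x)$ be the fractional part of a large multiple of $x_1$. Its wrapped normal density lies in $[1-\tau',1+\tau']$ for every mean. If instead all means are orthogonal to a unit vector $v$, take $V(x)=\Phi(\langle v,x\rangle)$ and $\tau'=0$.

For an integer $\Lambda$ and $\zeta\in[0,1)^\Lambda$, indexed from zero, define
$$U_\zeta(x)=\big(\Lambda V(x)+\zeta_{\lfloor\Lambda V(x)\rfloor}\big)\bmod1.$$
The map from $V$ to $U_\zeta$ preserves Lebesgue measure, so $1-U_\zeta$ is a $\tau'$-pivot for every $\zeta$.

Now let the entries of $\zeta$ be i.i.d. uniform. Given the past, a fresh copy takes any prescribed value of $\lfloor\Lambda V\rfloor$ with probability at most $2/\Lambda$. Hence all $M+1$ data sets use different entries of $\zeta$, except with probability at most $(M+1)^2/\Lambda$. Letting $\Lambda\to\infty$, we may replace the values of $U_\zeta$ at these data sets by $U_0,\dots,U_M$.

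For $T=1-U_\zeta$ and every $(\theta,\zeta)$,
$$\mathbb P_\theta\{\phi=1,\,T(X)>1-\eta\}\ge(1-\tau')\,\eta\,\mathrm{pow}_{\eta,\tau}(\phi).$$
The average of the left side tends to $\eta\bar\beta$. Letting $\tau'\to0$ proves the first inequality.

Next let $T=1-\eta U_\zeta$ on $A_\theta$ and $T=1-U_\zeta$ elsewhere. For each $(\theta,\zeta)$, the rejection probability is at most $\mathrm{size}(\phi)$. If $X\in A_\theta$, this run agrees with the idle run at $\eta U_0$ until a copy falls in $A_\theta$. In that idle run, the copies are independent of $\theta$ given $X$. So, given $X$, the probability that $A_\theta$ contains both $X$ and some copy is at most $Mh(X)$. This proves the second inequality. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

Suppose without loss of generality that $\mu\in V_1$. Let $X=\mu+G$ and $Y=\mu+G'$ be independent draws from $P_\mu$. Define the seminorm
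$$\Psi(g)=\max_j\|\Pi_{V_1+V_j}\,g\|.$$
By (F2), $\mathbb P\{\Psi(G)^2>4H\}\le e^{-\ell}$.

**Step 1: Bound the importance ratio.** Given the index $j$, a copy has density
$$(2\pi)^{-n/2}\lambda^{-\dim V_j/2}\exp\{-r_j(y)/2-\|\Pi_j(y-X)\|^2/(2\lambda)\}.$$
Suppose that $\Psi(G)^2$ and $\Psi(G')^2$ are both at most $4H$. Then $\|\Pi_j(Y-X)\|^2\le16H=16k\lambda$ for all $j$. Keep every term in the uniform half of the mixture, and only the term $j=1$ in the other half. Since $f_\mu(Y)\le(2\pi)^{-n/2}e^{-r_1(Y)/2}$, we obtain
$$\frac{q(Y\mid X)}{f_\mu(Y)}\ge\frac{\lambda^{-k/2}e^{-8k}}2\Big\{\frac1{Kw_1(Y)}+w_1(X)\Big\}\ge\lambda^{-k/2}e^{-8k}\sqrt{\frac{w_1(X)}{Kw_1(Y)}}. \tag{3}$$

**Step 2: Show that $\log w_1$ is concentrated.** Let $F(g)=\log w_1(x)$ at $x=\mu+g$, and put $D_j=(\Pi_j-\Pi_1)x$. Then $\nabla F=-\sum_jw_jD_j$. Because $D_j\in V_1+V_j$,
$$r_j-r_1=\|D_j\|^2-2\langle(I-\Pi_1)g,D_j\rangle\ge\|D_j\|^2-2\Psi(g)\|D_j\|\ge\tfrac12\|D_j\|^2-2\Psi(g)^2.$$
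Also, $r_j-r_1=2\log(w_1/w_j)\le2\log(1/w_j)$. The entropy bound familiar from exponential weighting (Leung and Barron, 2006) now gives
$$\|\nabla F\|^2\le\sum_jw_j\|D_j\|^2\le4\sum_jw_j\log(1/w_j)+4\Psi(g)^2\le4\log K+4\Psi(g)^2.$$

Thus $F$ is $\sqrt{20H}$-Lipschitz on the convex set $\{\Psi^2\le4H\}$. Let $\tilde F$ extend it from that set to $\mathbb R^n$ with the same constant. The variable $\tilde F(G')-\tilde F(G)$ has mean zero and is $\sqrt{40H}$-Lipschitz in $(G,G')$. By (F1), it exceeds $\sqrt{80H\ell}$ with probability at most $e^{-\ell}$. Combining this with (3),
$$\mathbb P\{f_\mu(Y)>B\,q(Y\mid X)\}\le3e^{-\ell}=c^2.$$
Let $\Delta(X)$ be the conditional probability of this event given $X$. Markov's inequality gives $\mathbb P\{\Delta(X)>c\}\le c$.

**Step 3: Control the Monte Carlo error.** Every $\mu'\in V_j\cap\mathcal K(x)$ satisfies $\|\mu'-\Pi_jx\|^2\le4H$. Therefore
$$|\mathcal G\cap\mathcal K(x)|\le N_0:=K(1+4\sqrt{Hk}/c)^k.$$
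The set is nonempty, since it contains a lattice point nearest to the best least-squares fit.

For $C$ large enough, the assumed budget implies $M\ge3Bc^{-2}\log(2N_0/c)$. By (F4), given $X=x$, all the estimates $\hat p(\mu')$ are then within $c$ of their means with probability at least $1-c$. These means are
$$\int\min\{f_{\mu'}(y),Bq(y\mid x)\}\,1\{T(y)\ge T(x)\}\,dy\le p_{\mu'}(x).$$
This proves (ii), since $7c=\varepsilon$. For $\mu'=\mu$, the mean is at least $p_\mu(x)-\Delta(x)$.

**Step 4: Prove validity.** We may assume that $6c\le\alpha<1$. First let $\mu\in\mathcal G$. Since $r_j(X)\ge\|G\|^2-\Psi(G)^2$ for all $j$, we have $\mu\in\mathcal K(X)$ with probability at least $1-c$. With probability at least $1-3c$, therefore,
$$\max_{\mu'}\hat p(\mu')\ge p_\mu(X)-2c.$$
By (F6), $\mathbb P_\mu(\mathrm{pval}\le\alpha)\le(\alpha-4c)+3c=\alpha-c$.

Any other $\mu\in\mathcal V$ is within $c/2$ of a lattice point. The corresponding laws of $X$, and hence of the output, differ by at most $c$ in total variation. This proves (i). ∎

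### B.2 Proof of Theorem 3.2

Set $\epsilon=L^{-1/3}$, $t=\delta+\sqrt2L^{-1/3}$, $a=\sqrt{sL}$ and $K=\binom ds$. Note that $a^2\le\log K\le a^2+s$. We may assume that $47t<1/2$, since otherwise the bound is trivial. In particular, $\delta<1/2$ and $L>100$.

Take the uniform prior on $\theta_J=\sqrt L\,1_J$ with $|J|=s$. Write $\xi(y)=Z^\top y$, and let $\|v\|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $v$. For $|R|\le s$, define
$$A_R=\{y:\ \|\xi(y)_R-\sqrt L\,1_R\|\le ta,\ \ \|\xi(y)\|_{(s)}\le8a\}.$$
Then $A_J\subseteq A_R$ whenever $R\subseteq J$. We apply Lemma A.1 with $A_{\theta_J}=A_J$. The isometry condition gives
$$\|Z^\top Z\theta-\theta\|_{(s)}\le\delta\|\theta\|\quad\text{for all $s$-sparse }\theta. \tag{4}$$

**Step 1: The data lie in $A_J$.** Let $X=Z\theta_J+G$. Since $\mathbb E\|(Z^\top G)_J\|^2\le2s$, with probability at least $1-\epsilon$,
$$\|(Z^\top G)_J\|\le\sqrt{2s/\epsilon}=(t-\delta)a.$$
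Together with (4), this gives the first constraint in $A_J$.

Apply (F2) to the spans of $s$ columns of $Z$. With probability at least $1-\epsilon$,
$$\|Z^\top G\|_{(s)}^2\le4(1+\delta)\{s+\log K+\log(1/\epsilon)\}\le24a^2.$$
Since $\|Z^\top Z\theta_J\|_{(s)}\le3a/2$, the second constraint then holds. Thus $\mathbb P(X\notin A_J)\le2\epsilon$.

**Step 2: Each missed coordinate costs $e^{-L/2}$.** We claim that, for every $s$-sparse $\theta'$ with support $J'$ and every $|R|\le s$,
$$P_{\theta'}(A_R)\le\exp(-|R\setminus J'|L/2+22ta^2). \tag{5}$$
By monotonicity of the sets, assume that $R\cap J'=\emptyset$. Write $Y=Z\theta'+G$.

Suppose that $\|\theta'\|\le20a$. By (4), $Y\in A_R$ implies
$$\sqrt L\,\langle1_R,Z^\top G\rangle\ge|R|L-21ta^2.$$
The exponential of the left side has mean at most $e^{(1+\delta)|R|L/2}$. Markov's inequality gives (5).

Suppose instead that $\|\theta'\|>20a$, and put $v=\theta'/\|\theta'\|$. The variable $\langle v,\xi(Y)\rangle$ is normal with mean at least $10a$ and variance at most $3/2$. On $A_R$ it is at most $8a$. Hence $P_{\theta'}(A_R)\le e^{-4a^2/3}$, which also gives (5).

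**Step 3: Count the supports compatible with both data sets.** Define
$$W(x)=\sum_{|R|\le s}e^{-|R|L/2}\,1\{x\in A_R\}.$$
A support $J$ is determined by $J\setminus J'$ and a subset of $J'$. So (5) gives, simultaneously for all $s$-sparse $\theta'$,
$$\sum_J1\{x\in A_J\}P_{\theta'}(A_J)\le2^se^{22ta^2}W(x). \tag{6}$$
Applying (5) at the true parameter and splitting $R$ in the same way,
$$\mathbb EW(X)\le2^se^{22ta^2}\sum_{R'\subseteq\{1,\dots,d\}}e^{-|R'|L}=2^se^{22ta^2}(1+s/d)^d\le(2e)^se^{22ta^2}. \tag{7}$$

**Step 4: Bound the posterior.** Let $\Lambda_J$ be the likelihood ratio of $P_{\theta_J}$ to $P_0$, and let $\bar\Lambda$ be its average over $J$. The marginal law of $X$ has density $\bar\Lambda$ with respect to $P_0$, so $\mathbb P\{\bar\Lambda(X)<\epsilon\}\le\epsilon$. For $x\in A_J$,
$$\log\Lambda_J(x)=\langle\theta_J,\xi(x)\rangle-\tfrac12\|Z\theta_J\|^2\le a^2/2+2ta^2.$$
When $\bar\Lambda(x)\ge\epsilon$, each such $J$ therefore has posterior probability at most $\epsilon^{-1}e^{-a^2/2+2ta^2}$.

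Combine this with (6), (7) and Markov's inequality. With probability at least $1-2\epsilon$,
$$h(X)\le\epsilon^{-2}(4e)^se^{-a^2/2+46ta^2}\le e^{-(1/2-47t)a^2}.$$
The last step uses $ta^2\ge\sqrt2sL^{2/3}$ and $L>100$. Since $47\sqrt2<67$, Lemma A.1 and Step 1 complete the proof. ∎

### B.3 Proof of Theorem 4.1

**Part (i).** Let $f_\theta$ be densities of the $K$ members, and let $\bar f$ be their average. Put $D_\theta=\{f_\theta\le\sqrt K\bar f\}$. Since $\sum_\theta f_\theta=K\bar f$, any point lies outside at most $\sqrt K$ of these sets. Define
$$p^*_\theta(x)=\begin{cases}P_\theta(\{T\ge T(x)\}\cap D_\theta),&x\in D_\theta,\\ p_\theta(x),&x\notin D_\theta.\end{cases}$$

For each $\theta$ with $X\notin D_\theta$, estimate $p^*_\theta(X)$ by simulating directly from $P_\theta$. For all other $\theta$, use one common sample from $\bar f$, with weights $1_{D_\theta}f_\theta/\bar f\le\sqrt K$. By (F4), the stated budget makes all $K$ estimates accurate to $\varepsilon$ with probability at least $1-\varepsilon$.

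Reject if every estimate is at most $\eta+\varepsilon$. This test is matching because $p^*_\theta\le p_{\max}$. Applying (F6) to $P_\theta$ and to its restriction to $D_\theta$ gives $P_\theta\{p^*_\theta(X)\le u\}\le2u$. The size is therefore at most $2(\eta+2\varepsilon)+\varepsilon$.

**Part (ii).** Choose a prime $q\in[\sqrt K/2,\sqrt K]$. Let the model consist of the uniform laws on the $q^2$ nonvertical lines in $\mathbb F_q^2$. Draw the true line $\theta$ uniformly. Given $X=x$, it is uniform among the $q$ such lines through $x$.

For $T=1_{\{x\}}$, we have $p_{\max}(x)=1/q\le\eta$, so the test rejects with probability at least $1-\varepsilon$. The run with $T=1_\theta$ is identical unless a point of $\theta\setminus\{x\}$ is queried. Each point other than $x$ lies on at most one of the $q$ lines. Hence the size is at least $1-\varepsilon-M/q$.

**Part (iii).** For $\theta\in\{1,\dots,K\}$, let $X$ have two independent coordinates. The first is uniform on $\{0,\theta\}$, and the second is Bernoulli$(2\eta)$. Put
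$$T_0=1_{\{(0,1)\}},\qquad T_\theta=T_0+2\cdot1_{\{(\theta,1)\}}.$$
Then $p_{\max}=\eta$ for $T_0$ at $(0,1)$, and also for $T_\theta$ at $(\theta,1)$.

In the run with $T_0$ at $(0,1)$, some point $(\theta,1)$ is queried with probability at most $M/K$. For this $\theta$, the test with $T_\theta$ rejects with probability at least $1-\varepsilon-M/K$ at $(0,1)$, and at least $1-\varepsilon$ at $(\theta,1)$. Each of these points has $P_\theta$-probability $\eta$. ∎

### B.4 Proof of Theorem 5.1

We use the identities $1+\rho=1/\rho$, $\rho+\rho^2=1$, $\rho-\rho^2=\rho^3$ and $\rho^{d/2}e^{\rho^3d/2}=e^{-\kappa d}$.

**Step 1: A hitting bound.** For any $z\in\mathbb R^d$,
$$\mathbb Ee^{-\rho\|z+G\|^2/2}=\rho^{d/2}e^{-\rho^2\|z\|^2/2}.$$
Take $z=v+\sqrt u\,\omega$, where $u\le2d$ and $\omega$ is an independent uniform unit vector. By (F3) and $\rho^2u\le d$, we have $\mathbb Ee^{-\rho^2\|z\|^2/2}\le e^{-\rho^2u/2}$. Therefore, for every $v$ and $w$,
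$$\mathbb P(\|v+\sqrt u\,\omega+G\|^2\le w)\le\rho^{d/2}e^{(\rho w-\rho^2u)/2}. \tag{8}$$

**Step 2: Part (i).** Draw $\theta$ uniformly from a cube whose side tends to infinity. The posterior is $\gamma_S$ conditioned on the cube, and the $\gamma_S$-measure of the cube tends to one in probability. At a vanishing cost in total variation, we may therefore take $S-\theta\sim\gamma$ independent of $X$.

Apply Lemma A.1 with $A_\theta=\{(s,x'):|\|s-\theta\|^2-d|\le a\}$. Use (8) with $v=\theta'-S$, $w=d+a$ and $u=\|S-\theta\|^2\in[d-a,d+a]$. It gives $h(X)\le e^{-\kappa d+a/2}$ in the limit, which proves (i).

**Step 3: The power bound in (iii).** Keep this prior, and let $u=\|S-\theta\|^2$. Fix $w>0$ and define $\psi=1$ on $(w,\infty)$. On $[0,w]$, let $\psi$ be the strictly increasing map that sends the law of $\chi^2_d$ given $\chi^2_d\le w$ to the law on $[0,\eta]$ with survival function $(1-p/\eta)/(1-p)$. With $U_\zeta$ as in Lemma A.1, consider
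$$T(x)=1-\min\{U_\zeta(x),\ \psi(\|s-\theta\|^2)\}.$$

After averaging over $\zeta$ as before, $T(X)=1-p$ with $p=\min\{U_0,\psi(u)\}$. Given $u\le w$, the variable $p$ is uniform on $[0,\eta]$. Given $u>w$, it is uniform on $[0,1]$. The idle run at $p$ thus rejects with probability at least $\{\eta+(1-\eta)\mathbb P(\chi^2_d\le w)\}\bar\beta$.

The true comparison for copy $m$ differs from the idle one only if $\psi(\|S_m-\theta\|^2)\le p$. This forces $\|S_m-\theta\|^2\le\min(u,w)$. Given $u$, $X$ and the idle history, the direction of $S-\theta$ is still uniform. For $u\le2d$, (8) bounds the probability of a difference by $\rho^{d/2}e^{\rho^3w/2}$. Since $\bar\beta\ge\mathrm{pow}_{\eta,0}(\phi)$,
$$\mathrm{size}(\phi)\ge\{\eta+(1-\eta)\mathbb P(\chi_d^2\le w)\}\,\mathrm{pow}_{\eta,0}(\phi)-Me^{-\kappa d+\rho^3(w-d)/2}-\mathbb P(\chi^2_d>2d).$$

Let $z_*=-\sqrt2t/\rho^3$, and take $w=d+z\sqrt{2d}$ with $z<z_*$. The last two terms vanish, and $\mathbb P(\chi^2_d\le w)\to\Phi(z)$. Letting $z\uparrow z_*$ gives the required upper bound on power.

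**Step 4: Validity of the scan on one shell.** The class $\mathcal C$ is translation invariant, so take $\theta=0$. Let $D=\{y:w_1<\|y\|^2<w_2\}$ and
$$\Delta=c^7\rho^{d/2}e^{(\rho w_1-\rho^2w_2)/2}.$$
We claim that $M\Delta\ge2N$ implies
$$\mathbb P(S\in D,\ \mathrm{scan}\le b)\le b\,\gamma(D)+6c\quad\text{for all $T$ and all }b\in[0,1]. \tag{9}$$

We may assume that $b\gamma(D)+4c<\gamma(D)$. Choose $t_0$ with
$$\mathbb P(S\in D,T>t_0)\le b\gamma(D)+4c\le\mathbb P(S\in D,T\ge t_0).$$
Put $g(y)=\mathbb P(T\ge t_0\mid S=y)$ and $f=(g-b-c)1_D$. Then $|f|\le1$ and $\int f\,d\gamma\ge3c$.

The kernel $\Gamma_x=N(\rho x,\rho I_d)$ preserves $\gamma$. So the closed set $A=\{x:\int f\,d\Gamma_x\ge2c\}$ has $\gamma(A)\ge c$. Let $r=\sqrt{2\log(1/c)}$. By (F1), $S$ lies within $2r$ of $A$ with probability at least $1-c$.

Fix $S=x\in D$ with this property, and choose $x'=x+v\in A$ with $\|v\|\le2r$. Direct calculation gives
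$$R(y):=\frac{d\Gamma_{x'}}{d\gamma_x}(y)=\rho^{-d/2}\exp\Big\{\frac{\rho^2\|x\|^2-\rho\|y\|^2}2+\langle y-\rho x',v\rangle+\frac{\rho\|v\|^2}2\Big\}.$$
With $\Gamma_{x'}$-probability at least $1-c$, the last two terms in the exponent sum to at most $(2\sqrt\rho+2\rho)r^2\le6\log(1/c)$. Hence $\Gamma_{x'}(D\cap\{R>c/\Delta\})\le c$. It follows that
$$\int_0^{c/\Delta}\int_{\{R>u\}}f\,d\gamma_x\,du=\int f\min(R,c/\Delta)\,d\gamma_x\ge2c-c=c.$$
For some $u>0$, the set $E=D\cap\{R>u\}$ therefore satisfies $\int_E(g-b-c)\,d\gamma_x\ge\Delta$. This set belongs to $\mathcal C$. It has $\gamma_x(E)\ge\Delta$, and the $\gamma_x$-average of $g$ over it is at least $b+c$.

By the Chernoff bound, $E$ contains at least $N$ copies except with probability $e^{-N/4}$. By Hoeffding's inequality, the fraction of those copies with $T\ge t_0$ then exceeds $b$, except with probability $e^{-2Nc^2}$. These two probabilities sum to at most $c$. Outside these events, $T(X)\le t_0$ forces $\mathrm{scan}>b$. Adding the probabilities that $S\in D$ with $T(X)>t_0$, and that $S$ is far from $A$, proves (9).

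**Step 5: Part (ii).** Take $w_1=d-a$ and $w_2=d+a$, where $a=2\sqrt{d\log(2/c)}+2\log(2/c)$. Then $\gamma(D)\ge1-c$ and $\Delta=c^7e^{-\kappa d-a/2}$. Since $N=O\{d^2\varepsilon^{-3}\log(M+1)\}$, the stated budget gives $M\Delta\ge2N$ for $C$ large enough. By (9), $\mathbb P(\mathrm{scan}\le b)\le b+7c$ for all $b\in[0,1]$. Adding $\varepsilon=8c$ to the scan makes it valid.

A $0$-pivot is independent of the complete sufficient statistic $S$, by Basu's theorem. Given $X=x$ and $S_1,\dots,S_M$, the $I_m$ are thus i.i.d. Bernoulli with mean $1-T(x)$. By (F5), $\mathcal C$ cuts out at most $(M+1)^{3(d+1)(d+2)/2}$ subsets of the copies. Hoeffding's inequality and the choice of $N$ give
$$\mathbb P\{\mathrm{scan}>1-T(x)+c\mid X=x\}\le(M+1)^{2(d+2)^2}e^{-2Nc^2}\le c. \tag{10}$$
This proves (ii).

**Step 6: Attainment in (iii).** Take $\varepsilon=1/d$, so that $N/c^7$ is polynomial in $d$. Fix a small $h>0$. Consider the shells with
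$$w_1=d+z_j\sqrt{2d},\qquad w_2=w_1+h\sqrt{2d},\qquad z_j=z_*+jh,\quad2\le j\le h^{-2}.$$
For each of them,
$$\log\frac{M\Delta}{2N}=\sqrt{d/2}\;\rho^2h(\rho j-1)+o(\sqrt d)\to\infty,$$
because $2\rho>1$. Sum (9) over these shells, and bound the rejection probability by one outside them. Letting $d\to\infty$ and then $h\to0$ gives
$$\limsup_{d\to\infty}\ \sup_{T,\theta}\mathbb P_\theta(\mathrm{scan}\le\eta+c)\le\eta+(1-\eta)\Phi(z_*).$$

Reject when $\mathrm{scan}\le\eta+c$ and an independent coin with success probability $\pi$ succeeds. For any $\pi$ strictly below the limit claimed in (iii), this comparison test eventually has size at most $\alpha$. By (10), its power is at least $\pi(1-c)$. Together with Step 3, this proves (iii). ∎

### B.5 Proof of Proposition 5.2

Put $\varsigma=\sigma/\sqrt d$. Write $\hat\theta=S+\varsigma U$ and $S_m=\hat\theta+G_m$, where $U,G_1,\dots,G_M$ are independent standard normal vectors. The weights are $e^{-\|U\|^2/2}$ for $X$ and $e^{-\|G_m\|^2/(2\varsigma^2)}$ for copy $m$. Let $v_0,\dots,v_M$ be their normalized values, so that
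$$\mathrm{pval}_w=v_0+\sum_{m\ge1}v_mI_m.$$
The law of $v_0$ depends on neither $X$ nor $T$. The power assumption therefore implies $\mathbb P(v_0\le\eta)\ge\beta$.

**Step 1: $\sigma$ is bounded.** Suppose that $\sigma\to\infty$ along a subsequence. Under $P_\theta$, use $T(x)=-\|s-\theta\|^2$. Put $G=S-\theta$ and $A=\|G+\varsigma U\|$. Then
$$A^2-\|G\|^2=\sigma^2\{1+o_P(1)\},\qquad A^2=(d+\sigma^2)\{1+o_P(1)\}.$$
In particular, $A>\|G\|$ with probability tending to one. On that event, $I_m=1$ implies
$$-2\langle G+\varsigma U,G_m\rangle\ge A^2-\|G\|^2+\|G_m\|^2\ge2\|G_m\|\sqrt{A^2-\|G\|^2}.$$

Condition on $G$, $U$ and all the norms $\|G_m\|$, which fixes the weights. By (F3), each $I_m$ has conditional mean at most $\exp\{-d(1-\|G\|^2/A^2)/2\}$. This common bound is $o_P(1)$, so $\mathrm{pval}_w=v_0+o_P(1)$. The size at level $\alpha$ is then at least $\beta-o(1)$, a contradiction.

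**Step 2: Count the copies.** Each unnormalized copy weight has mean $(1+d/\sigma^2)^{-d/2}\le(\sigma^2/d)^{d/2}$. If $v_0\le\eta$ and $\|U\|^2\le2d$, these weights sum to at least $e^{-d}(1-\eta)/\eta$. Markov's inequality gives
$$\beta\le\mathbb P(\chi_d^2>2d)+\frac{\eta}{1-\eta}\,Me^d(\sigma^2/d)^{d/2}.$$
Since $\sigma$ is bounded, $\log M\ge\frac d2\log d-O(d)$. ∎
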